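# When Does Policy Iteration for the Linear Quadratic Regulator Converge without a Stabilizing Initialization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) for the discrete-time linear quadratic regulator is classically started from a stabilizing gain. We analyze the unmodified algorithm, with positive definite weights, when it is started from an arbitrary positive semidefinite kernel. If the input matrix has full row rank and the data satisfy an explicit matrix inequality, PI converges quadratically to the optimum from almost every such kernel, although the plant may be unstable and many intermediate gains destabilizing. The inequality is sharp for commuting symmetric data. A uniform version gives a global input-to-state stability bound for the gains under iteration-varying model estimates, provided the Lyapunov equations remain solvable. In contrast, for almost all problems with at least two more states than inputs, an open set of kernels above the optimal one leads to a destabilizing Riccati solution. For second-order single-input plants whose optimal poles are non-real and less than 30° from the real axis, a set of such kernels of positive measure produces chaotic gains. We also characterize the plants for which PI converges from every positive semidefinite kernel.

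## I. Introduction

Policy iteration (PI) is a basic component of approximate dynamic programming, and the linear quadratic regulator (LQR) is the standard setting for its analysis. There it coincides with Hewer's algorithm [2], which is Newton's method for the Riccati equation [3], [4]. Hewer's convergence theorem requires a stabilizing initial gain. So do later results on convergence rates [5], [6] and on robustness [7], [8]. Such a gain is hard to provide when the model is uncertain. Existing remedies change the algorithm, through discounting [9], homotopy [10], λ-weighted backups [11], or a preliminary phase of value iteration [8].

Song, Wu and Iannelli [1] take another view. They keep the algorithm, initialize it with a kernel $P_0$, and ask which kernels lead to the optimum $P^*$. They obtain convergence near $P^*$ and local input-to-state stability under iteration-varying model estimates. They also state that every $P_0\succeq P^*$ is admissible [1, Corollary 2], and that every $P_0\succeq0$ is admissible for a Schur stable plant [1, Theorem 5]. On their unstable benchmark, PI fails from $P_0=0$. Their arguments all rely on the first gain being stabilizing. However, the equations of PI can be solved for almost every gain, and to our knowledge there is no global theory of the resulting matrix iteration.

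In this work, we show that its behavior is governed by the rank of the input matrix.

- For fully actuated plants, we prove global quadratic convergence *through destabilizing gains* under an explicit matrix inequality (Theorem 2), together with a robust counterpart (Theorem 6).
- For almost all problems with at least two more states than inputs, PI converges to a wrong solution from an open set of kernels $P_0\succ P^*$ (Theorem 3). With two states and one input, it can be chaotic with positive probability (Theorem 4).
- We give a necessary and sufficient condition for convergence from every $P_0\succeq0$ (Theorem 5).

In particular, the two global statements of [1] quoted above do not hold in general. Counterexamples to related conjectures on stabilizing kernels go back to [12].

The usual analysis of PI rests on the monotonicity of Lyapunov equations, which fails for destabilizing gains. We replace it with a comparison of matrix pencils based on the classical inertia theorem [13]. The fully actuated problem is equivalent to a matrix equation whose Newton iteration was studied in [14] from stabilizing starting points. The proof of Theorem 4 draws on Newton's method for spectral factorization [15], on the invariant lines of Newton's method for two conics studied in [16], and on the use of transverse Lyapunov exponents in [17].

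Section II collects the preliminaries. Sections III and IV treat convergence and robustness, Section V gives examples, and Section VI concludes. The two longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the induced 2-norm and $\rho(\cdot)$ the spectral radius. A *kernel* is any real symmetric matrix. We write $\mathcal S_X(P):=P-X^\top PX$. "Almost every" refers to Lebesgue measure.

## II. Preliminaries and Problem Setting

Consider the real system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^{n_x},\ u_t\in\mathbb R^{n_u},$$
with stage cost $x^\top Qx+u^\top Ru$. Unless stated otherwise, $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$. An *evaluation* of a gain $K$ is a kernel $P$ satisfying
$$\mathcal S_{A+BK}(P)=Q+K^\top RK. \tag{1}$$
It represents the cost of $K$ only if $K$ is stabilizing. Equation (1) has a unique solution if and only if no two eigenvalues of $A+BK$, equal or distinct, have product one.

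Let $G:=BR^{-1}B^\top$ and $H(P):=R+B^\top PB$. The matrix $H(P)$ is invertible exactly when $I+GP$ is. In that case we set
$$\begin{aligned}L(P)&:=H(P)^{-1}B^\top PA=R^{-1}B^\top P(I+GP)^{-1}A,\\ \mathcal A(P)&:=A-BL(P)=(I+GP)^{-1}A,\\ \mathcal T(P)&:=Q+A^\top P\mathcal A(P),\end{aligned}\tag{2}$$
and call $P$ *stabilizing* if $\mathcal A(P)$ is Schur stable. The discrete algebraic Riccati equation (DARE) $P=\mathcal T(P)$ has a unique stabilizing solution $P^*$, and $P^*\succ0$. We write $K^*:=-L(P^*)$ and $A_*:=\mathcal A(P^*)$.

Completing the square gives, for every gain $K$,
$$Q+K^\top RK+(A+BK)^\top P(A+BK)=\mathcal T(P)+(K+L(P))^\top H(P)(K+L(P)). \tag{3}$$

### A. Policy Iteration (PI)

> **Algorithm 1** (Policy Iteration)
> **Require:** a kernel $P_0$, for instance an evaluation of a gain $K_0$.
> **For** $i=0,1,\dots$
> &emsp;*Policy improvement:* $K_{i+1}=-L(P_i)$.
> &emsp;*Policy evaluation:* $P_{i+1}$ solves (1) with $K=K_{i+1}$.

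We call PI *well defined* if every $H(P_i)$ is invertible and every evaluation exists and is unique.

**Theorem 1 (Properties of PI [2], [3, Ch. 13]).** Let $R\succ0$, $Q\succeq0$, and let $(A,Q)$ be detectable. If $P_0$ is stabilizing, then PI is well defined, the gains $K_1,K_2,\dots$ are stabilizing, and $P_i\to P^*$.

We will also use the following *shift property*, which follows from (3). If $P^\circ$ solves the DARE, then $P_i-P^\circ$ and $K_i+L(P^\circ)$ are the PI iterates for the data $(\mathcal A(P^\circ),B,0,H(P^\circ))$ in place of $(A,B,Q,R)$.

### B. Destabilizing Gains

**Lemma 1 (Generic solvability).** PI is well defined for almost every $P_0$, and for almost every $K_0$.

*Proof.* By induction, outside a null set $P_i$ is given by a rational function of $P_0$ that is regular at the fixed point $P^*$. The determinants governing the next step are then rational functions that do not vanish at $P^*$. Each step therefore fails only on a null set. The argument for $K_0$ is the same. ∎

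**Lemma 2 (Inertia theorem [13, Sec. 13.2]).** Let $P$ be a kernel with $\mathcal S_X(P)\succ0$. Then $P$ is invertible and $X$ has no eigenvalue on the unit circle. The number of eigenvalues of $X$ outside the unit circle equals the number of negative eigenvalues of $P$.

**Lemma 3 (Conservation of unstable poles).** If $P_i$ is an evaluation of $K_i$ and $H(P_i)\succ0$, then $A+BK_i$ and $A+BK_{i+1}$ have the same number of eigenvalues outside the unit circle.

*Proof.* Use (3) with $P=P_i$, once for $K_i$ and once for $K_{i+1}$. This gives
$$\mathcal S_{A+BK_{i+1}}(P_i)=Q+K_{i+1}^\top RK_{i+1}+(K_i-K_{i+1})^\top H(P_i)(K_i-K_{i+1})\succ0 .$$
Also $\mathcal S_{A+BK_i}(P_i)\succ0$ by (1). Apply Lemma 2 to both closed loops. ∎

Thus PI cannot recover from a destabilizing gain as long as policy improvement is a true minimization. Recovery requires a step in which $H(P_i)$ has a negative eigenvalue. We show next that such steps can lead systematically to the optimum.

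## III. Convergence Analysis of PI

### A. Fully Actuated Plants

Suppose that $\operatorname{rank}B=n_x$. Define $Z:=G^{-1}$, $\Sigma:=Z+P^*$, and
$$M(K):=Q+K^\top RK+\mathcal S_{A+BK}(Z).$$
Since $M(K^*)=\mathcal S_{A_*}(\Sigma)$, the condition $M(K^*)\succ0$ is equivalent to
$$\alpha:=\|\Sigma^{1/2}A_*\Sigma^{-1/2}\|<1 .$$
We measure the error of a kernel by
$$D(P):=I-\Sigma^{1/2}(Z+P)^{-1}\Sigma^{1/2},$$
and let $\mathcal D$ be the set of kernels with $Z+P$ invertible and $D(P)\succeq0$. This set contains every $P\succeq P^*$, but also every $P\prec-Z$.

**Theorem 2 (Global convergence through destabilizing gains).** Let $\operatorname{rank}B=n_x$.

1. If $M(K)\succ0$, then every evaluation of $K$ lies in $\mathcal D$.
2. Let $\alpha<1$ and $P_0\in\mathcal D$. As long as the evaluations exist, $P_i\in\mathcal D$, and $\delta_i:=\|D(P_i)\|$ satisfies
$$\delta_{i+1}\le\frac{\alpha^2\delta_i^2}{1-\alpha^2+2\alpha^2\delta_i}\le\frac{\delta_i}{2}. \tag{4}$$
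The gain $K_{i+1}$ is stabilizing once $2^{i+1}\ge\delta_0$. If the evaluations up to that step exist, then $P_i\to P^*$ quadratically.
3. Suppose that
$$Q+Z\succ A^\top ZA. \tag{5}$$
Then $\alpha<1$, and $P_i\to P^*$ quadratically from every $P_0\succeq0$ for which the evaluations exist. In particular, this holds for almost every $P_0\succeq0$.

*Proof.* Choose state coordinates in which $\Sigma=I$. Then
$$D(P)=I-(Z+P)^{-1}=(Z+P)^{-1}(P-P^*).$$

1) Let $P_+$ be an evaluation of $K$. Put $X:=A+BK$ and $N:=(K-K^*)^\top H(P^*)(K-K^*)\succeq0$. By (1) and (3),
$$\mathcal S_X(Z+P_+)=M(K),\qquad \mathcal S_X(P_+-P^*)=N. \tag{6}$$
By Lemma 2, $Z+P_+$ is invertible. If $e$ is an eigenvalue of $D(P_+)$, then the kernel $e(Z+P_+)-(P_+-P^*)$ is singular. Applying Lemma 2 to this kernel and to its negative, we find that
$$eM(K)-N\ \text{ is neither positive nor negative definite.} \tag{7}$$
This excludes $e<0$, so $P_+\in\mathcal D$. No stability of $X$ has been used.

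2) Let $Z+P$ be invertible, $D:=D(P)$ and $K:=-L(P)$. From (2), $X=(Z+P)^{-1}ZA$ and $K=R^{-1}B^\top Z(X-A)$. Taking $P=P^*$ shows that $ZA=A_*$. Hence
$$X=(I-D)A_*,\qquad K-K^*=-R^{-1}B^\top ZDA_* . \tag{8}$$
Since $M(K)=N+\mathcal S_X(I)$ by (3), we obtain
$$N=A_*^\top D^2A_*,\qquad M(K)=I-A_*^\top A_*+2A_*^\top DA_*. \tag{9}$$

Now let $0\preceq D\preceq\delta I$. Then $M(K)\succ0$, so $P_+\in\mathcal D$ by item 1. Moreover,
$$N\preceq\delta^2A_*^\top A_*,\qquad N\preceq\delta A_*^\top DA_*,\qquad(1-\alpha^2)A_*^\top A_*\preceq\alpha^2(I-A_*^\top A_*).$$
Combining these three inequalities gives
$$(1-\alpha^2+2\alpha^2\delta)\,N\preceq\alpha^2\delta^2M(K). \tag{10}$$
Together with (7), this proves (4).

If $\delta_i\le2$, then $\|A+BK_{i+1}\|\le\alpha<1$ by (8). From that step on, Theorem 1 applies, and (4) gives the quadratic rate.

3) For $K=-L(P)$ we have $K^\top RK=(X-A)^\top Z(X-A)$. Therefore
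$$M(K)=Q+Z-A^\top ZA+2A^\top P(I+GP)^{-1}A. \tag{11}$$
The last term is positive semidefinite when $P\succeq0$. Taking $P=P^*$ gives $\alpha<1$. Taking $P=P_0$ gives $M(K_1)\succ0$, so $P_1\in\mathcal D$. The claim follows from item 2 and Lemma 1. ∎

**Remark 1.** Condition (5) does not involve $P^*$. It holds for every fully actuated plant once $Q$ is large enough or $R$ is small enough. In terms of $\beta_i:=\alpha^2\delta_i/(1-\alpha^2+\alpha^2\delta_i)\in[0,1)$, inequality (4) gives $\beta_i\le\beta_0^{2^i}$. For square $B$, the condition $M(K)\succ0$ is a linear matrix inequality in $K$. It is satisfied by $K=-kB^{-1}A$ for every $k\ge1$, a gain whose closed loop is $(1-k)A$.

**Remark 2 (Sharpness).** Let $G=I$, and let $A$ and $Q$ be symmetric and commute. In a common eigenbasis, PI decouples for diagonal $P_0$. The closed-loop pole of a mode $(a,q)$ with $a\ne0$ obeys
$$\lambda_{i+1}=\frac{\lambda_i^2-1}{2\lambda_i-c},\qquad c:=\frac{1+q+a^2}{a}. \tag{12}$$
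This is Newton's method for $\lambda^2-c\lambda+1$. It converges to the stable root exactly when it starts on the same side of $c/2$ as that root. For $P_0=0$ we have $\lambda_1=a$, and the condition becomes $q+1>a^2$. For such data, (5) is therefore necessary for convergence from $P_0=0$. For $n_x=1$, the first inequality in (4) is an equality.

### B. Underactuated Plants

The rank assumption of Theorem 2 is not an artifact of the proof. Define the Gramian
$$W:=\sum_{k\ge0}A_*^kBH(P^*)^{-1}B^\top(A_*^\top)^k .$$

**Theorem 3 (Convergence to a destabilizing solution).** Let $(A,B)$ be controllable, $A$ invertible and $\operatorname{rank}B=n_u<n_x$, and let $A_*$ have distinct eigenvalues.

1. Suppose that $A_*^\top$ has a real invariant subspace $\mathcal V\ne\{0\}$ with $W\mathcal V\cap\operatorname{range}B=\{0\}$. Then there is a nonempty open set of kernels $P_0\succ P^*$ from which PI is well defined and converges to a non-stabilizing solution of the DARE.
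2. If $n_u=1$, such a subspace exists whenever $n_x\ge3$ or $A_*$ has a real eigenvalue.

All the hypotheses of item 1, including the standing ones, hold for almost all data $(A,B,Q,R)$ with $n_u\le n_x-2$. They also hold for almost all data with $n_u=n_x-1$ for which $A_*$ has a real eigenvalue.

The proof is given in Appendix A. Theorems 2 and 3 yield the following dichotomy.

**Corollary 1 (Role of the number of inputs).** If $n_u\ge n_x$, then for almost every $(A,B)$, every $R\succ0$ and all sufficiently large $Q$, PI converges to $P^*$ from almost every $P_0\succeq0$. If $n_u\le n_x-2$, or if $n_u=n_x-1$ and $n_x$ is odd, the data $(A,B,Q,R)$ with this convergence property form a null set.

The smallest remaining case has two states, one input and non-real optimal poles. Here a different obstruction appears.

**Theorem 4 (Chaos with positive probability).** Let $n_x=2$, $n_u=1$, and let $(A,B)$ be controllable. Suppose that $A_*$ has eigenvalues $re^{\pm\mathrm j\varphi}$ with $r>0$ and $0<\sin\varphi<1/2$. Then there is a set of kernels $P_0\succ P^*$ of positive measure from which PI is well defined and the empirical distribution of
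$$\frac{\operatorname{tr}(A+BK_i)}{r+1/r},\qquad i=1,2,\dots,$$
converges to the Cauchy law with location $\cos\varphi$ and scale $\sin\varphi$. In particular, the gains are unbounded and none of them is stabilizing.

The proof is given in Appendix B.

### C. Convergence from Every Positive Semidefinite Kernel

Excluding the null set in Theorem 2 matters, since convergence from *every* $P_0\succeq0$ is much more restrictive. For a real square matrix $X$, let
$$w_2(X):=\max\{\rho(U^\top XU):U\text{ real},\ U^\top U=I_k,\ k\in\{1,2\}\}.$$
This number lies between the spectral radius and the numerical radius of $X$.

**Theorem 5 (Convergence from all $P_0\succeq0$).** Let $B\neq0$, and write $G=FF^\top$ with $F$ of full column rank. The following are equivalent:

1. PI is well defined and converges to $P^*$ from every $P_0\succeq0$;
2. every $P\succeq0$ is stabilizing;
3. $A$ is Schur stable, and $AF=FA_1$ for a matrix $A_1$ with $w_2(A_1)\le1$.

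*Proof.* Item 2 implies item 1 by Theorem 1. If item 2 fails, the segment from $P^*$ to a non-stabilizing $P\succeq0$ contains a kernel whose closed loop has an eigenvalue on the unit circle. By Lemma 2, its gain has no evaluation, so item 1 fails.

Assume item 2. Taking $P=0$ shows that $A$ is Schur stable. If $Gv\ne0$, then
$$\lim_{c\to\infty}\operatorname{tr}\mathcal A(cvv^\top)=\operatorname{tr}A-\frac{v^\top AGv}{v^\top Gv}.$$
If $\operatorname{range}G$ were not $A$-invariant, there would be $v_0\in\ker G$ and $v_1$ with $v_0^\top AGv_1\ne0$. The limit would then be unbounded along $v=v_1+tv_0$, which contradicts item 2. Hence $AF=FA_1$ for some $A_1$.

Whenever $A$ is Schur stable and $AF=FA_1$, choose a basis that starts with the columns of $F$. Then $G=\operatorname{diag}(I,0)$, and $A$ is block upper triangular with stable diagonal blocks $A_1,A_2$. The closed loop is block upper triangular with diagonal blocks $(I+P_{11})^{-1}A_1$ and $A_2$. It remains to show that the first block is stable for all $P_{11}\succeq0$ if and only if $w_2(A_1)\le1$.

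Necessity follows by taking $P_{11}=c(I-UU^\top)$ and letting $c\to\infty$. For sufficiency, suppose that the block has an eigenvalue of modulus at least one. Then $A_1U=(I+P_{11})U\Lambda$ for some real $U$ with one or two orthonormal columns and some $\Lambda$ with $|\det\Lambda|\ge1$. Consequently,
$$1\ge|\det(U^\top A_1U)|\ge\det(I+U^\top P_{11}U).$$
This forces $P_{11}U=0$. Then $A_1U=U\Lambda$, which contradicts the stability of $A_1$. ∎

**Remark 3.** Take $A=\begin{bmatrix}0&1/2\\0&0\end{bmatrix}$, $B=[0,1]^\top$, $R=1$ and $P=vv^\top$ with $v=[8,1]^\top$. Then $\|A\|=1/2$, yet $\mathcal A(P)$ has the eigenvalue $-2$. The proof of [1, Theorem 5] uses $\|(I+GP)^{-1}\|\le1$, which can fail when $G$ and $P$ do not commute.

## IV. Robustness Analysis of PI

As in [1], we now let each iteration use its own model estimate. Set $\varepsilon_i:=\|\hat A_i-A\|+\|\hat B_i-B\|$.

> **Algorithm 2** (Policy Iteration with Estimates)
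> **Require:** $\{(\hat A_i,\hat B_i)\}$ and a kernel $\hat P_0\succeq0$.
> **For** $i=1,2,\dots$
> &emsp;$\hat K_i=-(R+\hat B_i^\top\hat P_{i-1}\hat B_i)^{-1}\hat B_i^\top\hat P_{i-1}\hat A_i$.
> &emsp;$\hat P_i$ is an evaluation of $\hat K_i$ for the model $(\hat A_i,\hat B_i)$.

The next theorem does not require the gains to stabilize either the plant or its estimates.

**Theorem 6 (Global robustness of PI).** Let $\mathcal M$ be a compact set of models containing $(A,B)$. Suppose that there is $\bar Z\succ0$ such that every $(\hat A,\hat B)\in\mathcal M$ satisfies
$$\hat T:=\hat BR^{-1}\hat B^\top-\bar Z^{-1}\succ0,\qquad Q+\bar Z\succ\lambda_{\max}(\bar Z\hat T)\,\hat A^\top\hat T^{-1}\hat A. \tag{13}$$
Then there is a constant $C$ with the following property. For every $\hat P_0\succeq0$ and every sequence of estimates in $\mathcal M$, as long as the evaluations exist:

1. the inverse in the improvement step exists;
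2. the gains satisfy
$$\|\hat K_i-K^*\|\le C\,2^{-i}\min\{1,\|\hat P_0-P^*\|\}+C\sum_{j=1}^i2^{j-i}\varepsilon_j ;$$
3. if all evaluations exist and $\varepsilon_i\to0$, then $\hat P_i\to P^*$.

*Proof.* Constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on $A,B,Q,R,\bar Z$ and $\mathcal M$.

1) Let $\mathcal C$ be the set of kernels with $P+P\bar Z^{-1}P\succeq0$. Equivalently, $P+t\bar Z$ is invertible for all $t\in(0,1)$. This set contains $\hat P_0$, and we show that it is invariant.

Fix $P\in\mathcal C$ and a model in $\mathcal M$, and put $\hat G:=\hat BR^{-1}\hat B^\top$. For a vector $y$, define
$$p:=Py,\qquad v:=y+\bar Z^{-1}p,\qquad w:=(I+\hat GP)y=v+\hat Tp .$$
Since $p^\top v\ge0$, we have
$$w^\top\hat T^{-1}w\ge v^\top\hat T^{-1}v+p^\top\hat Tp,\qquad w^\top p\ge0 . \tag{14}$$
Hence $\|y\|+\|p\|\le C\|w\|$. So $I+\hat GP$ is invertible, and both its inverse and $\hat J:=P(I+\hat GP)^{-1}$ are bounded uniformly over $\mathcal C\times\mathcal M$. Also $\hat J\succeq0$.

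Let $\hat K=-R^{-1}\hat B^\top\hat J\hat A$ be the improved gain, $\hat X:=\hat A+\hat B\hat K$, and $P_+$ an evaluation. For $x\ne0$ take $y=\hat Xx$, so that $w=\hat Ax$. By (13) and (14),
$$y^\top\bar Zy-x^\top\hat K^\top R\hat Kx=v^\top\bar Zv-2p^\top v-p^\top\hat Tp\le\lambda_{\max}(\bar Z\hat T)\,w^\top\hat T^{-1}w<x^\top(Q+\bar Z)x .$$
Thus $\mathcal S_{\hat X}(P_++t\bar Z)\succ0$ for $t=1$. The same holds for $t=0$, and hence for all $t\in[0,1]$. Lemma 2 gives $P_+\in\mathcal C$.

2) First, the true plant satisfies (5). Indeed, put $T:=G-\bar Z^{-1}$ and $c:=\lambda_{\max}(\bar ZT)$. Then $\bar Z\preceq(1+c)Z\preceq cT^{-1}$, so (13) gives
$$(1+c)A^\top ZA\prec Q+\bar Z\preceq(1+c)(Q+Z).$$

Use the coordinates in which $\Sigma=I$. Let $J$, $K=-L(P)$, $X$, $M=M(K)$, $N$ and $D=D(P)$ refer to the true plant. By step 1 they are bounded on $\mathcal C$. By (11) and $J\succeq0$, we have $M\succeq M(0)\succ0$.

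Let $\varepsilon$ be the error of the current estimate. The identity $J-\hat J=J(\hat G-G)\hat J$ shows that $\hat K-K$ and $\hat X-X$ are $O(\varepsilon)$. Hence (6) becomes
$$\mathcal S_{\hat X}(Z+P_+)=M+O(\varepsilon),\qquad\mathcal S_{\hat X}(P_+-P^*)=N+O(\varepsilon).$$
The error terms do not involve $P_+$, because $\mathcal S_{\hat X}(P_+)=Q+\hat K^\top R\hat K$ exactly.

Let $\delta:=\|D\|$, and let $\delta^-$ be the norm of the negative part of $D$. Applying (9) and (10) to the positive part of $D$ gives
$$0\preceq N\preceq\tfrac{\delta}{2}M+C\delta^-I .$$
Every eigenvalue $e$ of $D(P_+)$ satisfies $|e|\le C$, since $P_+\in\mathcal C$. As in (7), the matrix $eM-N+O(\varepsilon)$ is not definite. Therefore
$$-C\varepsilon\le e\le\delta/2+C(\delta^-+\varepsilon).$$

Along Algorithm 2, this yields $\delta^-_{i}\le C\varepsilon_{i}$ and $\delta_{i}\le\delta_{i-1}/2+C(\delta_{i-1}^-+\varepsilon_{i})$ for $i\ge1$. Since $\delta_0^-\le\delta_0$, we obtain
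$$\delta_i\le C2^{-i}\delta_0+C\sum_{j=1}^i2^{j-i}\varepsilon_j . \tag{15}$$
Finally, $\delta_0\le C\min\{1,\|\hat P_0-P^*\|\}$, and (8) gives $\|\hat K_i-K^*\|\le C(\delta_{i-1}+\varepsilon_i)$.

3) By (15), $D(\hat P_i)\to0$, which means that $\hat P_i\to P^*$. ∎

**Remark 4.** Every compact set of fully actuated models satisfies (13) for large enough $Q$. If $B$ is known, choose $\bar Z=\theta Z$ with $\theta>1$ close to one. Then (13) holds as soon as every model in $\mathcal M$ satisfies (5). As for solvability, given $\hat P_{i-1}$ and $\hat B_i$, the closed loop is an invertible linear function of $\hat A_i$. The evaluation therefore exists for almost every $\hat A_i$.

## V. Numerical Examples

The benchmark used in [1] has $B=R=I_3$, $Q=qI_3$ and
$$A=\begin{bmatrix}1.01&0.01&0\\0.01&1.01&0.01\\0&0.01&1.01\end{bmatrix}.$$
Condition (5) reads $q>\|A\|^2-1\approx0.0489$. The value $q=0.001$ used in [1] violates it, so Remark 2 explains the failure from $P_0=0$ reported there.

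For $q=0.05$ and $P_0=0$, recursion (12) gives the following closed-loop poles for the most unstable mode.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda_i$ | 1.02 | −44.2 | −21.6 | −10.3 | −4.63 | −1.81 | −0.40 | 0.29 | 0.80 |

The first six gains are destabilizing, and from $i=2$ on the error is roughly halved at each step shown, in line with (4). For $q=1$ and known $B$, Theorem 6 covers arbitrarily varying errors with $\|\hat A_i-A\|\le0.39$.

As an underactuated example, take the sampled double integrator
$$A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad Q=I_2,\qquad R=1 .$$
Its optimal poles have $\varphi\approx0.05$, so Theorem 4 applies.

## VI. Conclusion

For fully actuated plants satisfying (5), PI needs no stabilizing initialization apart from a null set of exceptions. Under (13), its gains are globally robust to model errors whenever the evaluations exist. For generic plants with at least two more states than inputs, even overestimating the optimal kernel does not ensure convergence to it. Two questions remain open here. One is the exact replacement of (5) for non-commuting data. The other is the case $n_u=n_x-1$ without real optimal poles, beyond the range covered by Theorem 4.

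## Appendix

### A. Proof of Theorem 3

Write $H_*:=H(P^*)$ and $G_*:=BH_*^{-1}B^\top$. Let $\mathcal V$ be a proper nonzero invariant subspace of $A_*^\top$. Choose coordinates in which $W=I$ and $\mathcal V$ is spanned by the first $k$ basis vectors. Then
$$A_*=\begin{bmatrix}\Lambda&0\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad G_*=I-A_*A_*^\top .$$
The block $\Lambda$ is invertible by (2). The hypothesis of item 1 says that $B_2$ has full column rank.

*Step 1: a destabilizing solution.* Let $\Pi:=\operatorname{diag}(I_k,0)$ and $P^\circ:=P^*-\Pi$. Since $B_1H_*^{-1}B_1^\top=I-\Lambda\Lambda^\top\prec I$, we have $H(P^\circ)\succ0$. By the shift property,
$$\mathcal A(P^\circ)=(I-G_*\Pi)^{-1}A_*=\begin{bmatrix}\Lambda\Lambda^\top&0\\A_{21}\Lambda^\top&I\end{bmatrix}^{-1}A_*=\operatorname{diag}(\Lambda^{-\top},A_{22}),$$
and $\mathcal T(P^\circ)-P^*=-A_*^\top\Pi\mathcal A(P^\circ)=-\Pi$. So $P^\circ$ is a non-stabilizing solution of the DARE.

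The stable matrices $\Lambda$ and $A_{22}$ have no common eigenvalue, so $\mathcal S_{\mathcal A(P^\circ)}$ is invertible. The shift property then gives $P_{i+1}-P^\circ=O(\|P_i-P^\circ\|^2)$ near $P^\circ$. Thus $P^\circ$ attracts a neighborhood. By continuity of each step, the set $\mathcal O$ of kernels from which PI is well defined and converges to $P^\circ$ is open.

*Step 2: reaching it from above $P^*$.* Choose $E\succ0$ with $\mathcal S_{A_{22}}(E)\succ0$. Let $E_i$ be the PI iterates for the data $(A_{22},B_2,0,H(P^\circ))$, started at $E_0=cE$ with $c>0$, and let $X_i$ be the corresponding closed loops. Comparing the first gain with the zero gain in (3) gives
$$X_1^\top EX_1\preceq A_{22}^\top EA_{22}\prec E .$$
So $E_0$ is stabilizing, and $E_i\to0$ by Theorem 1.

By the shift property, $P_i:=P^\circ+\operatorname{diag}(0,E_i)$ satisfies the equations of Algorithm 1. Its closed loops are block triangular with diagonal blocks $\Lambda^{-\top}$ and $X_i$. The evaluations are therefore unique unless some $X_i$ shares an eigenvalue with $\Lambda$. For fixed $i$, the resultant of the two characteristic polynomials is rational in $c$. It is regular and nonzero at $c=0$, where $X_i=A_{22}$. Hence $P_0\in\mathcal O$ for all but countably many $c>0$.

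For large such $c$,
$$B^\top(P_0-P^*)B=cB_2^\top EB_2-B_1^\top B_1\succ0 .$$
Now add to $P_0$ a large multiple of the orthogonal projector onto $\ker B^\top$. This leaves $B^\top P_0$ unchanged, and with it all later iterates. By a Schur complement, the new kernel satisfies $P_0\succ P^*$. This proves item 1.

*Step 3: one input.* Under the conditions of item 2, a proper nonzero real invariant subspace $\mathcal V$ exists. If $B_2=0$, the identity $G_*=I-A_*A_*^\top$ gives $A_{21}=0$ and $A_{22}A_{22}^\top=I$, which contradicts stability. So $B_2\neq0$ for every such $\mathcal V$, and item 2 follows. This argument applies to any controllable single-input pair with a stable invertible state matrix.

*Step 4: generic data.* The data are a smooth function of $(A_*,B,P^*,H_*)$, through
$$R=H_*-B^\top P^*B,\qquad A=(I+GP^*)A_*,\qquad Q=P^*-A^\top P^*A_* .$$
The two parameter spaces have the same dimension, so this map sends null sets to null sets.

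We may therefore fix $P^*$, $H_*$, and a stable $A_*$ with distinct nonzero eigenvalues, and vary $\tilde B:=BH_*^{-1/2}$. Controllability holds for almost every $\tilde B$. In both cases of the final assertion, $A_*^\top$ has a real invariant subspace of dimension $k$ with $1\le k\le n_x-n_u$. Let the columns of $V$ be a basis of it.

The minors of $[WV,\tilde B]$ are polynomials in $\tilde B$. It thus suffices to find one $\tilde B$ for which this matrix has full column rank. Choose $b$ with $(A_*,b)$ controllable, and let $W_b$ be the Gramian of this pair. By Step 3, $[W_bV,b]$ has full column rank. Add $n_u-1$ columns $B'$ that preserve this property. Then $\tilde B=[b,\epsilon B']$ works for small $\epsilon\ne0$. ∎

### B. Proof of Theorem 4

*Step 1: coordinates.* Let $c_1:=2\cos\varphi$ and $c_2:=r+1/r>|c_1|$. By controllability, the formula
$$\chi_K(z):=\det(zI-A-BK)=z^2-(c_2t+c_1s)z+(c_1t+c_2s-1)$$
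defines affine coordinates $(t,s)$ on the space of gains. The optimal gain is $(0,r)$.

Let $P$ be an evaluation of $K$, and let $K_+=-L(P)$. By (1) and completion of the square, for complex $x$ and $u$,
$$\bar x^\top Qx+R|u|^2+\overline{(Ax+Bu)}^{\top}P(Ax+Bu)-\bar x^\top Px=H(P)\big(|u-K_+x|^2-|K_+x-Kx|^2\big).$$
Insert $x=\operatorname{adj}(zI-A)B$ and $u=\det(zI-A)$ with $z=e^{\mathrm j\omega}$. Then $Ax+Bu=zx$ and $u-Kx=\chi_K(z)$, so the left-hand side does not depend on $K$. Comparing with $K=K^*$, we see that
$$2\operatorname{Re}(\chi_{K_+}\overline{\chi_K})-|\chi_K|^2$$
is a constant multiple of $|\chi_{K^*}|^2$ on the unit circle. This expression is the first-order Taylor polynomial of $K\mapsto|\chi_K|^2$ at $K$, evaluated at $K_+$.

Put $\sigma:=c_1^2+c_2^2$ and $g:=t^2+s^2-c_1t-c_2s+1$. Direct expansion gives
$$|\chi_K|^2=\frac{\chi_K(0)}{r^2}|\chi_{K^*}|^2+g\,(\sigma-2c_1c_2\cos\omega)+2st\,(2c_1c_2-\sigma\cos\omega).$$
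The three functions of $\omega$ on the right are linearly independent. Hence PI is Newton's method for $g=st=0$. Whenever $\Delta:=2t^2-c_1t+c_2s-2s^2\ne0$, it reads
$$t_+=\frac{t\,(t^2-s^2+c_2s-1)}{\Delta},\qquad s_+=\frac{s\,(t^2-c_1t+1-s^2)}{\Delta}. \tag{16}$$

*Step 2: an invariant line.* Write $t=\cos\varphi+\sin\varphi\cot\theta$. On $s=0$, the map (16) is $\theta\mapsto2\theta\pmod\pi$, and its transverse multiplier is
$$\mu(\theta)=\frac{\sin\varphi}{2\cos\theta\,\sin(\theta+\varphi)} .$$
Since $\log|\sin|$ has mean $-\log2$, the mean of $\log|\mu|$ is $\log(2\sin\varphi)<0$. Fix $0<\gamma<-\log(2\sin\varphi)$, and let $\Xi:=\{0,\pi/2,-\varphi\}+\pi\mathbb Z$.

Because $c_1\ne0$, there is a compact interval of angles on which $0<c_1t-1<r^2$. The doubling map preserves Lebesgue measure and is ergodic. By the Borel–Cantelli lemma and Birkhoff's theorem, this interval contains a Borel set $\Omega$ of positive measure with the following properties. For some $d_0\in(0,1)$ and $C_0>0$, all $\vartheta\in\Omega$ and all $k\ge0$,
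$$\operatorname{dist}(2^k\vartheta,\Xi)\ge2d_k,\qquad\sum_{j<k}\log|\mu(2^j\vartheta)|\le C_0-\gamma k, \tag{17}$$
where $d_k:=d_0/(k+1)^2$. Moreover, $\{2^k\vartheta\}$ is equidistributed modulo $\pi$.

*Step 3: estimates near the line.* Below, constants $C$ do not depend on $k$ or on the small parameter $\epsilon$. If $\operatorname{dist}(\theta,\Xi)\ge d_k$ and $|s|\le\epsilon e^{-\gamma k}$, then
$$|t|\le C/d_k,\qquad|\Delta|\ge d_k^2/C,\qquad t^2-c_1t+1\ge\sin^2\varphi .$$
On this region, (16) therefore takes the form
$$\theta_+=2\theta+f(\theta,s)\pmod\pi,\qquad s_+=s\,\mu(\theta)e^{h(\theta,s)} .$$
Here $f$ and $h$ are real and vanish at $s=0$, and their first and second derivatives are bounded by a polynomial in $k$.

Write $s=e^w$ with $\operatorname{Im}w\in\pi\mathbb Z$, and let $\mathcal G_k\subset\mathbb R\times\mathbb C$ be the corresponding set of pairs $(\theta,w)$. Its components are convex and at mutual distance at least $2d_k$. Thus, on $\mathcal G_k$, the functions $f(\theta,e^w)$ and $h(\theta,e^w)$ have supremum and Lipschitz constant at most $\eta_k:=C\epsilon e^{-\gamma k/2}$. Likewise $\log\mu$, with imaginary part in $\{0,\pi\}$, has Lipschitz constant at most $\ell_k:=C(k+1)^4$ on $\{\operatorname{dist}(\theta,\Xi)\ge d_k\}$.

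Extend these three functions to the whole space with the same bounds, up to the value of $C$, and call the extensions $f_k,h_k,m_k$. Consider the globally defined recursion
$$\theta_{k+1}=2\theta_k+f_k(\theta_k,w_k),\qquad w_{k+1}=w_k+m_k(\theta_k)+h_k(\theta_k,w_k). \tag{18}$$

*Step 4: a set of positive measure.* Fix a real $w_0$. Let $p_k$ and $q_k$ be the Lipschitz constants of $2^{-k}\theta_k$ and $2^{-k}w_k$ as functions of $\theta_0$. Then
$$p_{k+1}\le p_k+\eta_k(p_k+q_k),\qquad q_{k+1}\le q_k+\ell_kp_k+\eta_k(p_k+q_k).$$
So $p_k+e^{-\gamma k/4}q_k$ grows at step $k$ by a factor of at most $1+\ell_ke^{-\gamma k/4}+2\eta_ke^{\gamma k/4}$, and hence remains bounded. It follows that $\Theta(\theta_0):=\lim_k2^{-k}\theta_k$ is Lipschitz. Also, from (18),
$$|\theta_k-2^k\Theta(\theta_0)|\le C\epsilon e^{-\gamma k/2}. \tag{19}$$
The case $k=0$ shows that $\Theta$ maps $\mathbb R$ onto $\mathbb R$. Lipschitz maps send null sets to null sets, so $\Theta^{-1}(\Omega)$ has positive measure.

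Let $\theta_0\in\Theta^{-1}(\Omega)$, with $\epsilon$ small. By (17)–(19),
$$\operatorname{dist}(\theta_k,\Xi)\ge d_k,\qquad \operatorname{Im}w_k\in\pi\mathbb Z,\qquad\operatorname{Re}w_k\le w_0+C_0+1-\gamma k .$$
If $s_0=e^{w_0}\le\epsilon e^{-C_0-1}$, then $(\theta_k,w_k)\in\mathcal G_k$ for all $k$, so (18) is a true orbit of (16). Along it, $s_k\to0$ and $\theta_k$ is equidistributed modulo $\pi$. Since the closed-loop trace is $c_2t_k+c_1s_k$, it has the stated limit law.

By Fubini's theorem, the Borel set of gains with this limit law has positive measure within the strip $0<\chi_K(0)<r^2$.

*Step 5: back to kernels.* Let $P_0\succ P^*$ and $v:=(P_0-P^*)B$. The shift property gives
$$K_1=K^*-\xi^\top A_*,\qquad\xi:=\frac{v}{H(P^*)+B^\top v},\qquad\chi_{K_1}(0)=r^2(1-B^\top\xi).$$
The map $P_0\mapsto v$ is an affine submersion onto $\{B^\top v>0\}$. The map $v\mapsto K_1$ is a diffeomorphism from this half-plane onto the strip. The preimage of the set found in Step 4 therefore has positive measure. Remove from it the null set of Lemma 1. None of the resulting gains can be stabilizing, since Theorem 1 would then force convergence. ∎

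## References

[1] B. Song, C. Wu, and A. Iannelli. Convergence and robustness of value and policy iteration for the linear quadratic regulator. arXiv:2411.04548, 2024.

[2] G. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Automat. Control*, 16(4):382–384, 1971.

[3] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[4] D. P. Bertsekas. *Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control*. Athena Scientific, 2022.

[5] D. Lee. Convergence of dynamic programming on the semidefinite cone. arXiv:2106.09391, 2021.

[6] K. Krauth, S. Tu, and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. arXiv:1905.12842, 2019.

[7] B. Pang and Z.-P. Jiang. Robust reinforcement learning: A case study in linear quadratic regulation. arXiv:2008.11592, 2020.

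[8] C. Rodríguez, V. Sosa, and J. Becerril. Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule. arXiv:2612.16097, 2026.

[9] A. Lamperski. Computing stabilizing linear controllers via policy iteration. In *Proc. IEEE Conference on Decision and Control*, 2020.

[10] C. Chen, F. L. Lewis, and B. Li. Homotopic policy iteration-based learning design for unknown linear continuous-time systems. *Automatica*, 138, 2022.

[11] Y. Yang, B. Kiumarsi, H. Modares, and C. Xu. Model-free λ-policy iteration for discrete-time linear quadratic regulation. *IEEE Trans. Neural Netw. Learn. Syst.*, 34(2), 2023.

[12] R. R. Bitmead, M. Gevers, I. R. Petersen, and R. J. Kaye. Monotonicity and stabilizability properties of solutions of the Riccati difference equation: Propositions, lemmas, theorems, fallacious conjectures and counterexamples. *Systems & Control Letters*, 5(5), 1985.

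[13] P. Lancaster and M. Tismenetsky. *The Theory of Matrices*, 2nd ed. Academic Press, 1985.

[14] C.-H. Guo and P. Lancaster. Iterative solution of two matrix equations. *Math. Comp.*, 68, 1999.

[15] G. Wilson. Factorization of the covariance generating function of a pure moving average process. *SIAM J. Numer. Anal.*, 6(1), 1969.

[16] J. H. Hubbard and P. Papadopol. Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system. *Mem. Amer. Math. Soc.*, 191, 2008.

[17] J. C. Alexander, J. A. Yorke, Z. You, and I. Kan. Riddled basins. *Int. J. Bifurcation and Chaos*, 2(4), 1992.
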